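# Averaged deviations of stationary Orlicz processes without majorizing measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when all strictly stationary processes with $\|X(t)-X(s)\|_U\le\sigma(|t-s|)$ are bounded on a compact set $S\subset[0,1]^d$, where $\sigma(h)/h^\gamma$ is nonincreasing for some $\gamma<1$. A majorizing measure on $S$ is known to be sufficient. For $N$-functions with $U(2x)/U(x)$ eventually nondecreasing, we prove that it is necessary for all such $\sigma$ and $S$ exactly when $U$ belongs to the class $\Delta_3$. For $L_q$, $q>1$, and almost every nonempty fractal percolation set of dimension $s\in(d/2,d)$, the necessary and sufficient condition is $\int_0^1(\sigma(h)h^{-s/q})^{q_*}\,dh/h<\infty$ with $q_*=\min\{q,q/(q-1)\}$, whereas a majorizing measure requires the exponent $1$. The main step is to show that, for such $S$, the volume of $A-S$ is comparable to a capacity of $A$ simultaneously for all compact $A$. As an example, we find sets on which the Ornstein–Uhlenbeck covariance forces continuity of strictly stationary processes but does not force boundedness of general ones.

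## 1 Introduction

The object of this paper is the functional
$$\sup_{t\in S}\Big|X(t)-f(t)-\int_S\big(X(u)-f(u)\big)\,d\mu(u)\Big|,\tag{1}$$
where $S\subset[0,1]^d$ is compact, $\mu$ is a probability measure on $S$, and $f$ is bounded. The process $X$ is strictly stationary on $\mathbb R^d$, and the Orlicz norms of its increments are at most $\sigma(|t-s|)$. We always assume that $\sigma(h)/h^\gamma$ is nonincreasing for some $\gamma<1$. Yamnenko [20] estimated (1) by majorizing measures without assuming stationarity, and then applied the estimate to a stationary covariance. We ask whether a majorizing measure is the right condition when the process itself is stationary.

For Gaussian processes it is, by the theorems of Fernique [8] and Talagrand [18]. For Orlicz increments, sufficiency is due to Talagrand [19] and Bednorz [2]. Necessity for the class of *all* processes with given increment bounds was studied in [19], and Bednorz [3] treated metrics that remain metrics when raised to a power greater than one, as $\sigma(|t-s|)$ does. Sharp conditions for square-integrable processes on an interval were found by Hahn and Klass [9]. Paszkiewicz [15] and Bednorz [4] proved that majorizing measures characterize the convergence of orthogonal series. Parrish and Rosenblatt [14] studied the related problem of almost everywhere convergence of translates $g(x+t_n)$. We know of no earlier work on whether necessity survives strict stationarity when $S$ is an arbitrary set.

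We show that the answer depends on $U$. Necessity holds in the class $\Delta_3$ (Theorem 1). It fails, for suitable $\sigma$ and $S$, whenever $U$ is in the class $E$ and $\liminf \ln U(x)/\ln^2x=0$ (Theorem 2). This includes the whole class $\Delta_2\cap E$ considered in [20]. The two cases are exhaustive if $U(2x)/U(x)$ is eventually nondecreasing. For $L_q$, $q>1$, we then find the condition that replaces the majorizing measure on almost every dyadic percolation set whose retention probabilities are at least $2^{-\beta}$, $\beta<d/2$, and have product zero. We also estimate the distribution of (1) on these sets (Theorem 4). We do not obtain a criterion for arbitrary $S$ outside $\Delta_3$.

The $L_q$ result rests on Theorem 3, which compares the volume of $A-S$ with the capacity of $A$. For a fixed set $A$, the relation between percolation and capacity goes back to Hawkes [10], Lyons [12], and Pemantle and Peres [16]; see also Bai, Chen, and Peres [1]. We need it for all $A$ at once, because the law of $X$ may depend on $S$. Shmerkin and Suomala [17] obtained simultaneous results for parametrized families of sets by applying concentration at each scale, and we borrow that scheme. A single-scale relative of the problem, covering a finite group by translates of a random set, was studied by Bollobás, Janson, and Riordan [6].

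As an example, we consider processes with covariance $e^{-\tau|t-s|}$ and exhibit sets on which strict and wide-sense stationarity lead to opposite conclusions.

## 2 Orlicz spaces and stationary processes. Basic definitions

We use the maximum norm $|t|$ on $\mathbb R^d$ and its closed balls $B(t,r)$. The Lebesgue measure of a set $A$ is $|A|$, and $\mathcal D_n$ is the family of half-open dyadic cubes of side $2^{-n}$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** An *$N$-function* is a continuous even convex function $U$, positive outside $0$, such that $U(x)/x\to0$ as $x\to0$ and $U(x)/x\to\infty$ as $x\to\infty$. We put $\|\xi\|_U=\inf\{r>0:\mathbf EU(\xi/r)\le1\}$.

Rescaling the argument, we assume that $U(1)=1$. Then $\mathbf E|\xi|\le\|\xi\|_U$.

**Definition 2** (Classes $\Delta_3$ and $E$ [7, 11]). We write $U\in\Delta_3$ if $xU(x)\le U(Cx)$ for some $C$ and all large $x$. We write $U\in E$ if $U(x)U(y)\le CU(Cxy)$ for some $C,z_0$ and all $x,y\ge z_0$.

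If $U\in\Delta_3$, then convexity and iteration give a constant $C_0$ such that
$$x^4U(x)\le U(C_0x),\qquad x\ge1.\tag{2}$$

**Assumption 1.** The function $\sigma$ is continuous and strictly increasing on $[0,\infty)$, $\sigma(0)=0$, $\sigma(1)=1$, and $\sigma(h)/h^\gamma$ is nonincreasing for some $\gamma\in(0,1)$.

This assumption is in force throughout. It implies that $\sigma(\lambda h)\le\lambda\sigma(h)$ for $\lambda\ge1$ and that $\sigma(|t-s|)$ is a metric.

**Definition 3.** The class $\mathcal S(U,\sigma)$ consists of the strictly stationary processes $\{X(t),t\in\mathbb R^d\}$ with $\|X(t)-X(s)\|_U\le\sigma(|t-s|)$ for all $s,t$. For $U(x)=|x|^q$ we write $\mathcal S(q,\sigma)$.

Suprema of processes over a compact set $S$ are taken over a countable dense subset $S^\circ$. By continuity in probability, the choice of $S^\circ$ does not matter.

**Definition 4.** For a nonempty compact set $S$, put
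$$M(S)=\inf_m\sup_{t\in S}\int_0^1U^{-1}\Big(\frac1{m(B(t,h))}\Big)\,d\sigma(h),$$
where $m$ runs over the probability measures on $S$. We say that $S$ carries a *majorizing measure* if $M(S)<\infty$.

**Lemma 1** (Bednorz [2, Theorem 1.1]). *If $S\subset[0,1]^d$ is compact and $\|X(t)-X(s)\|_U\le\sigma(|t-s|)$ on $S$, then $\mathbf E\sup_{s,t\in S}|X(t)-X(s)|\le32M(S)$.*

For $k\ge0$, put
$$n_k=\min\{n\ge0:\sigma(2^{-n})\le2^{-k}\},\qquad r_k=2^{-n_k}.$$
Then $2^{-k-1}<\sigma(r_k)\le2^{-k}$ and $0=n_0<n_1<\cdots$. The cubes of $\mathcal D_{n_k}$ form the $k$th *generation*. By monotonicity, the integral in Definition 4 lies between $1/4$ and $2$ times
$$\sum_{k\ge0}2^{-k}U^{-1}\Big(\frac1{m(B(t,r_k))}\Big).\tag{3}$$
Assumption 1 also gives $\min\{1,h/r_k\}\le\min\{1,(2^{k+1}\sigma(h))^{1/\gamma}\}$. Summing two geometric series, we obtain
$$\sum_{k\ge0}2^{-k}\min\{1,h/r_k\}\le C\sigma(h).\tag{4}$$

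For a measurable version of $X\in\mathcal S(U,\sigma)$, let $\bar X_\rho(t)$ be the average of $X$ over $B(t,\rho)$. These averages are continuous in $t$ and jointly stationary.

**Lemma 2.** *Let $C_1=6\cdot9^d$ and $0<\rho'\le\rho$. For every $x$, we have $\|X(x)-\bar X_\rho(x)\|_U\le\sigma(\rho)$, and*
$$\Big\|\sup_{|t-x|\le\rho}|\bar X_\rho(t)-X(x)|\Big\|_U\le C_1\sigma(\rho),\qquad\Big\|\sup_{|t-x|\le2\rho'}|\bar X_{\rho'}(t)-\bar X_\rho(t)|\Big\|_U\le C_1\sigma(\rho).$$

*Proof.* The first supremum is at most $2^d$ times the average of $|X(u)-X(x)|$ over $B(x,2\rho)$. The second is at most $9^d$ times the average of $|X(u)-X(v)|$ over $B(x,3\rho')\times B(x,3\rho)$. All three bounds now follow from the triangle inequality for integrals. ∎

## 3 Deviations of stationary processes from the classes $\Delta_3$ and $E$

For a cube $Q$, we denote by $Q_k$ its ancestor of generation $k$. The next lemma is a form of the standard equalization argument for majorizing measures.

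**Lemma 3.** *Let $U\in\Delta_3$, let $S\subset\mathbb R^d$ be nonempty and compact, and let $\mathcal Q_l$ be the set of cubes of generation $l$ that meet $S^\circ$. There are a strictly positive probability vector $\mu$ on $\mathcal Q_l$ and a number $M_l$ such that*
$$\sum_{k=0}^l2^{-k}U^{-1}\big(1/\mu(Q_k)\big)=M_l\quad\text{for all }Q\in\mathcal Q_l.$$
*Moreover, $M(S)\le2\liminf_lM_l$.*

*Proof.* By (2), $G(x)=\int_0^xU^{-1}(1/y)\,dy$ is finite. Maximize $\sum_{k\le l}2^{-k}\sum_{R\in\mathcal D_{n_k}}G(\mu(R))$ over the probability vectors $\mu$. Since $G'(0+)=\infty$, a maximizer is strictly positive. Its partial derivatives are therefore equal, which is the first assertion.

Put the mass $\mu(Q)$ at a point of $Q\cap S^\circ$. For the resulting measure and any $t\in S^\circ$, the terms of (3) with $k\le l$ sum to at most $M_l$. The function $(m,t)\mapsto m(B(t,r))$ is upper semicontinuous, so a weak limit along a subsequence gives the second assertion. ∎

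**Theorem 1.** *Let $U\in\Delta_3$. There is a nonnegative process $Z\in\mathcal S(U,\sigma)$ such that, for every nonempty compact $S\subset[0,1]^d$,*
$$cM(S)\le\mathbf E\sup_{t\in S}Z(t)\le CM(S),$$
*with constants independent of $S$. If $M(S)=\infty$, then $Z$ is unbounded on $S$ with probability one.*

*Proof.* **Step 1. The process.** An *itinerary* is a finite sequence of integer pairs $\pi=((j_1,k_1),\dots,(j_m,k_m))$ such that
$$1\le j_1<\dots<j_m,\qquad0\le k_1<\dots<k_m,\qquad k_i\le2j_i.$$
There are at most $2^{j-1}2^{2j+1}=8^j$ itineraries with $j_m=j$.

For each itinerary $\pi$ and each cube $Q$ of generation $k_m$, take an independent Bernoulli variable with mean $U(2^{j_{m-1}})/U(2^{j_m})$, where $j_0=0$. Call $(\pi,Q)$ *open* if, for every $i\le m$, the variable attached to the first $i$ pairs of $\pi$ and to $Q_{k_i}$ equals one. This event has probability $1/U(2^{j_m})$.

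Let $\xi_Q$ be the supremum of $2^{j_m}$ over the itineraries for which $(\pi,Q)$ is open, and put $\xi_Q=0$ if there are none. By (2),
$$\mathbf EU(\xi_Q/C_0)\le\sum_{j\ge1}8^j\frac{U(2^j/C_0)}{U(2^j)}<\infty,$$
so $\|\xi_Q\|_U\le C$ uniformly in $Q$. Put
$$Z_0(t)=\sum_{k\ge0}2^{-k}\sum_{Q\in\mathcal D_{n_k}}\xi_Q\big(1-\operatorname{dist}(t,Q)/r_k\big)_+,\qquad Z(t)=cZ_0(t+\theta),$$
where $\theta$ is independent and uniform on $[0,1)^d$. The law of $Z_0$ is $\mathbb Z^d$-invariant, so $Z$ is strictly stationary. Only boundedly many cubes of each generation contribute at any point. Hence (4) shows that $Z\in\mathcal S(U,\sigma)$ for small $c$.

**Step 2. Itineraries adapted to $S$.** Fix $\theta$, and apply Lemma 3 to $S+\theta$. Fix also an integer $a\ge1$. For a cube $R$ with $\mu(R)>0$, let $j(R)$ be the largest $j\ge0$ such that $2^jU(2^j)\mu(R)\le1$. By (2), $U^{-1}(1/\mu(R))\le2C_02^{j(R)}$.

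For $Q\in\mathcal Q_l$, call $(j(Q_k),k)$ a *record* if $j(Q_k)>j(Q_{k-1})$, where $j(Q_{-1})=0$. Then
$$\frac{M_l}{2C_0}\le\sum_{k\le l}2^{j(Q_k)-k}\le2+2\sum_{\text{records }(j,k)}2^{j-k}.$$
The records with $j>a$ and $k\le2j$ form an itinerary $\pi(Q)$, possibly empty. The other records contribute at most $2^{a+1}+1$ to the last sum. Therefore
$$\sum_{(j,k)\in\pi(Q)}2^{j-k}\ge\frac{M_l}{4C_0}-2^{a+2}.\tag{5}$$

**Step 3. The second moment.** Let $O_Q$ be the event that $\pi(Q)$ is open along the ancestors of $Q$; an empty itinerary is always open. On $O_Q$, the function $Z_0$ is at least the sum in (5) everywhere on $Q$. Put $W=\sum_Q\mu(Q)\mathbf 1_{O_Q}/\mathbf P(O_Q)$, so that $\mathbf EW=1$.

The events $O_Q$ and $O_{Q'}$ use the same Bernoulli variables at common ancestors and different variables elsewhere. Thus the ratio $\mathbf P(O_Q\cap O_{Q'})/(\mathbf P(O_Q)\mathbf P(O_{Q'}))$ equals $U(2^j)$, where $(j,k)$ is the last pair of $\pi(Q)$ with $Q'\subset Q_k$. It equals $1$ if there is no such pair. Consequently,
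$$\mathbf EW^2\le1+\sum_Q\mu(Q)\sum_{(j,k)\in\pi(Q)}U(2^j)\mu(Q_k)\le1+2^{-a}.$$
Hence $\mathbf P\{W>0\}\ge(1+2^{-a})^{-1}$. By Lemma 3, for every $y<M(S)$,
$$\mathbf P\Big\{\sup_{t\in S}Z_0(t+\theta)\ge\frac y{8C_0}-2^{a+2}\Big\}\ge\frac1{1+2^{-a}}.$$
If $M(S)=\infty$, let $y\to\infty$ and then $a\to\infty$. If $M(S)<\infty$, take $a=1$ and use $\mathbf EZ(0)>0$ to absorb the additive constant. The upper bound follows from Lemma 1, since $M(S)\ge1$. ∎

The condition $\Delta_3$ allowed the process to prepare for exponentially many itineraries at once. In the next theorem we build a set whose points branch at different sequences of scales. When $U$ grows more slowly, a stationary process cannot match enough of these sequences.

**Theorem 2.** *Let $U\in E$ and $\liminf_{x\to\infty}\ln U(x)/\ln^2x=0$. Suppose that*
$$r_k/r_{k+1}\ge16\,U(2^k),\qquad k\ge0.\tag{6}$$
*Then there is a compact set $S\subset[0,1]^d$, whose only accumulation point is $0$, such that $M(S)=\infty$ and*
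$$\sup_{X\in\mathcal S(U,\sigma)}\mathbf E\sup_{t\in S}|X(t)-X(0)|<\infty.$$
*Every $X\in\mathcal S(U,\sigma)$ is continuous on $S$ with probability one.*

For every $U$, some $\sigma$ satisfies (6). Indeed, choose $n_k$ with sufficiently large gaps, put $\sigma(2^{-n_k})=2^{-k}$, interpolate by power functions, and put $\sigma(h)=\sqrt h$ for $h>1$.

*Proof.* We place $S$ on a coordinate axis, so we may assume that $d=1$. For $\varepsilon\in(0,1)$, we construct a finite set $F\subset[0,1]$ with $0\in F$ and $\sigma(\max F)\le\sqrt\varepsilon$ that has two properties. First, every probability measure $m$ on $\mathbb R$ satisfies
$$\max_{t\in F}\int_0^1U^{-1}\Big(\frac1{m(B(t,h))}\Big)\,d\sigma(h)\ge\frac1{32\sqrt\varepsilon}.\tag{7}$$
Second, every $X\in\mathcal S(U,\sigma)$ satisfies, with an absolute constant $C$,
$$\mathbf E\max_{t\in F}|X(t)-X(0)|\le C\sqrt\varepsilon.\tag{8}$$
The union of these sets for $\varepsilon=4^{-l}$, $l\ge1$, then has all the required properties.

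**Step 1. Parameters.** Since $U\in E$ and $U(y)/y\to\infty$, there is $H\ge1$ such that
$$U(xy)\ge yU(x)/\varepsilon,\qquad x\ge z_0,\ y\ge H.\tag{9}$$
Choose powers of two $L$ and $\Lambda$ with $L^{\varepsilon/H}\ge8$ and $\Lambda\ge\max\{z_0,2HL/\varepsilon^2\}$.

By the growth assumption, $U(\Lambda^{2nL})\le2^{n^2L}$ for arbitrarily large $n$. Fix such an $n$, as large as will be needed. At least $nL$ of the ratios $U(\Lambda^l)/U(\Lambda^{l-1})$, $1\le l\le2nL$, are at most $2^n$. Hence there are powers $1=x_0<x_1<\dots<x_{nL}$ of $\Lambda$ such that
$$U(x_i)\le2^nU(\varepsilon x_i),\qquad i\ge1.\tag{10}$$
Let $N_i$ be the power of two in $[U(x_i),2U(x_i))$. By convexity, $L$ divides $N_i/N_{i-1}$.

Choose a power of two $\kappa$ with $1\le\kappa n\sqrt\varepsilon<2$. For large $n$ we have $\kappa\le\sqrt\varepsilon$. Define $k_i$ by $2^{-k_i}=\kappa/x_i$, and put $\rho_i=r_{k_i}$ and $\rho_i'=r_{k_i+1}$. By (6), $N_i\rho_i'\le\rho_i/8$. Also, $\rho_{i+1}\le\rho_i'$.

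**Step 2. The set.** Divide $\{1,\dots,nL\}$ into consecutive blocks $I_1,\dots,I_n$ of length $L$. Start with $i_0=0$ and $i_1=1$. For $b=1,\dots,n$ in turn, choose a digit $a_b\in\{0,\dots,N_{i_b}/N_{i_{b-1}}-1\}$, and, if $b<n$, put $i_{b+1}=bL+1+(a_b\bmod L)$. Let $F$ consist of all the points
$$t=\sum_{b=1}^na_b\rho'_{i_b}.$$
We say that $t$ *uses* the indices $i_1,\dots,i_n$. Choose $\rho_{nL+1}\in(0,\rho'_{nL}]$ so small that $\#F\cdot\sigma(\rho_{nL+1})\le\kappa$.

The *$i$-cell* of $t$ consists of the points that share with $t$ all the digits $a_b$ with $i_b\le i$. Its diameter is at most $\rho_{i+1}/4$. Two $i_b$-cells that differ only in $a_b$ are at distance at least $3\rho'_{i_b}/4$. In particular, $t$ determines its digits. Also, $F\subset[0,\rho_1/4]$.

Choosing every digit uniformly defines a probability measure $\mu$ on $F$. Under $\mu$, the indices $i_2,\dots,i_n$ are independent and uniform in their blocks. An $i$-cell has mass $1/N_i$ if its points use $i$, and mass at least $1/N_{i-1}$ otherwise. Fix one representative in every cell.

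To prove (7), consider the closed $\rho'_{i_b}/4$-neighborhoods of the cells determined by $a_1,\dots,a_b$. They decrease with $b$ and are disjoint for different values of $a_b$. We can therefore choose the digits successively so that these neighborhoods have $m$-measure at most $1/N_{i_b}$. Since $\sigma(\rho_i'/4)>2^{-k_i-4}$, the range $2^{-k_i-5}<\sigma(h)\le2^{-k_i-4}$ contributes at least $x_i2^{-k_i-5}=\kappa/32$ for each used index $i$. This proves (7).

**Step 3. Decomposition of the process.** Put
$$Y_i(t)=\frac{|\bar X_{\rho_{i+1}}(t)-\bar X_{\rho_i}(t)|}{C_1\kappa},$$
and let $Y_i^*(x)$ and $Y_i^{**}(x)$ be the suprema of $Y_i$ over $B(x,\rho_{i+1})$ and $B(x,2\rho_{i+1})$. Lemma 2 gives $\mathbf EU(x_iY_i^{**}(x))\le1$ and
$$\mathbf E\max_F|X(t)-X(0)|\le(1+C_1)\kappa+C_1\kappa\,\mathbf E\max_F\sum_iY_i(t).$$
To prove (8), it suffices to bound the last expectation by $7\varepsilon n$.

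Let $V_i$ be the maximum of $Y_i^*(t)$ over the points $t\in F$ that do not use $i$, or zero if there are none. These points lie in at most $N_{i-1}$ cells, and $V_i$ is bounded by the maximum of $Y_i^{**}$ over their representatives. Jensen's inequality gives
$$\mathbf EV_i\le U^{-1}(N_{i-1})/x_i\le2/\Lambda.\tag{11}$$

Let $F_i$ be the set of representatives of the $i$-cells whose points use $i$. Then $\sum_i\#F_i/N_i=n$. By (9), the variable
$$R=\sum_i\sum_{v\in F_i}Y_i^*(v)\mathbf 1\{Y_i^*(v)>H\}$$
satisfies $\mathbf ER\le2\varepsilon n$. If $T(t)$ is the number of indices $i$ used by $t$ for which $Y_i(t)>\varepsilon$, then
$$\sum_iY_i(t)\le\sum_iV_i+\varepsilon n+R+HT(t).$$
By (11), it remains to prove that $H\,\mathbf E\max_FT\le3\varepsilon n$.

**Step 4. The use of stationarity.** Call a block *clean* if $V_i\le\varepsilon$ for all its indices. By (11), the expected number of other blocks is at most $2nL/(\Lambda\varepsilon)\le\varepsilon n/H$.

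Put $\mathcal A(x)=\{i:Y_i^*(x)>\varepsilon\}$. The law of this random set does not depend on $x$. By (10),
$$\mathbf P\{i\in\mathcal A(0)\}\le1/U(\varepsilon x_i)\le2^{n+1}/N_i.$$

Let $s=\lceil\varepsilon n/H\rceil$. Suppose that some $t$ has $Y_{i_b}(t)>\varepsilon$ in at least $s+2$ clean blocks. Let $I_b$ be the last of them, put $i=i_b$, and let $v\in F_i$ represent the $i$-cell of $t$. The point $v$ uses the same indices as $t$ up to $i$, and $|v-t|\le\rho_{i+1}$. Cleanliness therefore implies that
$$i\in\mathcal A(v),\quad\text{and}\quad\mathcal A(v)\cap I_{b'}=\{i_{b'}(v)\}\ \text{ for at least $s$ values }2\le b'<b.\tag{12}$$

In computing the probability of (12), we may replace $\mathcal A(v)$ by $\mathcal A(0)$. For a fixed value of $\mathcal A(0)$, the independence of the indices under $\mu$ shows that at most $N_i2^nL^{-s}$ points $v\in F_i$ satisfy the second condition. So the probability that (12) holds for some $i$ and $v\in F_i$ is at most $2nL\,4^nL^{-s}\le2nL\,2^{-n}$. Thus
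$$\mathbf E\max_FT\le\varepsilon n/H+s+1+2n^2L\,2^{-n}\le3\varepsilon n/H$$
for large $n$. ∎

**Corollary 1.** *Suppose that $U(2x)/U(x)$ is nondecreasing for large $x$. The following are equivalent:*

a) *$U\in\Delta_3$;*

b) *for every $\sigma$ satisfying Assumption 1 and every nonempty compact $S\subset[0,1]^d$, almost sure boundedness on $S$ of all processes from $\mathcal S(U,\sigma)$ implies that $S$ carries a majorizing measure.*

*Proof.* Theorem 1 shows that a) implies b). Conversely, the sequence $u_j=\ln U(2^j)$ is convex for $j\ge j_0$. Hence $u_{i+j}\ge u_i+u_j-u_{j_0}$ for $i,j\ge j_0$, and $U\in E$. If b) holds, Theorem 2 gives $u_j\ge cj^2$ for large $j$. By convexity, $u_{j+1}-u_j\ge c'j$. Thus $U(2x)\ge x^{c''}U(x)$ for large $x$, and iteration gives a). ∎

For example, if $U(x)=\exp(\ln^ax)$ for large $x$, where $a>1$, then b) holds exactly when $a\ge2$.

## 4 Capacity and sums with a percolation set

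**Assumption 2.** The numbers $p_n$, $n\ge1$, lie in $[2^{-\beta},1]$ for some $0<\beta<d/2$, and $P_n=p_1\cdots p_n\to0$. We put $P_0=1$.

This assumption is in force in the rest of the paper.

**Definition 5** (Fractal percolation). Start with $S_0=[0,1]^d$. At step $n$, divide each retained cube into $2^d$ equal closed cubes and retain each of these independently with probability $p_n$. Let $S_n$ be the union of the cubes retained at step $n$. The *percolation set* is $S=\bigcap_nS_n$.

Let $\Gamma_n$ be the set of $\gamma\in\mathbb Z^d$ for which $2^{-n}(\gamma+[0,1]^d)$ is retained, and let $\mathcal F_n$ be generated by the first $n$ steps. From now on, $N_n=2^{nd}P_n$. The martingale $\zeta_n=\#\Gamma_n/N_n$ satisfies
$$\mathbf E\zeta_n^2\le\sum_{l\ge0}2^{-l(d-\beta)},$$
so it converges almost surely and in $L_2$ to a limit $\zeta$. The same bound holds for the construction started from any retained cube. Hence $\mathbf P\{\zeta>0\mid\mathcal F_n\}\ge c$ on $\{\Gamma_n\ne\emptyset\}$. By Lévy's zero-one law, $\zeta>0$ for almost every nonempty $S$. Constants may now depend on the realization of $S$.

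**Definition 6** (Capacity). Put $w_0=1$, $w_n=P_n^{-1}-P_{n-1}^{-1}$, and $K(r)=\sum_nw_n\mathbf 1\{r<2^{-n}\}$. Define
$$\mathcal E(\nu)=\iint K(|x-y|)\,d\nu(x)\,d\nu(y),\qquad\mathcal E_D(\nu)=\sum_{n\ge0}w_n\sum_{Q\in\mathcal D_n}\nu(Q)^2.$$
The suprema of $1/\mathcal E(\nu)$ and $1/\mathcal E_D(\nu)$ over the probability measures carried by $A$ are denoted by $\operatorname{Cap}(A)$ and $\operatorname{cap}(A)$, respectively.

If $p_n=2^{-\beta}$, then a nonempty $S$ has dimension $d-\beta$ almost surely, and $K(r)\asymp r^{-\beta}$ for $r<1$.

Counting neighboring cubes gives $\mathcal E_D\le\mathcal E\le3^d\mathcal E_D$, so the two capacities are comparable. Testing with Lebesgue measure gives
$$c_0P_n\le\operatorname{cap}(Q)\le P_n,\qquad Q\in\mathcal D_n,\tag{13}$$
with a nonrandom $c_0>0$. By the Cauchy–Schwarz inequality, $\operatorname{cap}$ is subadditive over disjoint cubes. Mixing nearly optimal measures with weights proportional to the capacities shows that it is additive over the cubes of $\mathcal D_0$, and that
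$$\frac1{\operatorname{cap}(A\cap Q)}\le\frac1{P_n}+\frac1{\sum_{Q'}\operatorname{cap}(A\cap Q')},\tag{14}$$
where $Q'$ runs over the children of $Q\in\mathcal D_n$.

**Lemma 4** (Lyons [12]; see also [5, Theorem 4.1]). *Retain the edges of a finite rooted tree independently. For leaves $v,v'$, let $p(v,v')$ be the probability that all common edges of their paths to the root are retained. The probability that some leaf remains connected to the root is at most*
$$2\Big(\min_\nu\sum_{v,v'}\frac{\nu(v)\nu(v')}{p(v,v')}\Big)^{-1},$$
*where $\nu$ runs over the probability vectors on the leaves.*

Given a family $\mathcal C$ of dyadic cubes, say that $x\in\mathbb R^d$ is *hit by $\mathcal C$* if $x+S_l$ meets a cube of $\mathcal C\cap\mathcal D_l$ for some $l$. If the cubes of $\mathcal C$ have levels less than $n$, the set of hit points is $\mathcal F_{n-1}$-measurable and is a union of cubes of $\mathcal D_n$. For such a family of subcubes of $[0,1)^d$ and for $W\subset\mathbb Z^d\cap[-1,2^n)^d$, put
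$$\Psi_n(\mathcal C,W)=\#\{z\in W-\Gamma_n:\ 2^{-n}z\text{ is not hit by }\mathcal C\}.$$

**Lemma 5.** *With probability one there is $C$ such that, for all $n\ge1$ and all such $\mathcal C$ and $W$,*
$$\Psi_n(\mathcal C,W)-\mathbf E\big(\Psi_n(\mathcal C,W)\mid\mathcal F_{n-1}\big)\le C\,\#W\sqrt{nN_n(\#\mathcal C+\#W)}.$$

*Proof.* Given $\mathcal F_{n-1}$, the variable $\Psi_n$ depends on $N=2^d\#\Gamma_{n-1}$ independent choices, each of which changes it by at most $\#W$. Put $s=\#\mathcal C+\#W$. By the bounded differences inequality [13], the deviation exceeds $\#W\sqrt{2ndsN}$ with probability at most $e^{-4nds}$. There are at most $2^{3nds}$ pairs $(\mathcal C,W)$ with a given $s$. Sum over $s\ge1$, apply the Borel–Cantelli lemma, and use $N\le CN_n$. Enlarging $C$ covers the finitely many exceptional $n$. ∎

**Theorem 3.** *Under Assumption 2, for almost every nonempty percolation set $S$ there is $C$ such that*
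$$C^{-1}\operatorname{Cap}(A)\le|A-S|\le C\operatorname{Cap}(A)$$
*for all compact sets $A\subset\mathbb R^d$. The upper bound also holds for all finite unions of dyadic cubes.*

*Proof.* For the upper bound, it suffices to consider a nonempty finite union $A$ of dyadic subcubes of $[0,1)^d$. Additivity over $\mathcal D_0$ then covers all finite unions. Compact sets follow by approximation from outside, because $\mathcal E$ is lower semicontinuous under weak convergence.

Put $\kappa=\operatorname{cap}(A)\le1$. Fix $\eta\in(0,c_0)$ so small that $\vartheta=(1-\eta)^{-1}$ satisfies $\vartheta^{3/2}<2^{d/2-\beta}$.

**Step 1. Stopping cubes.** Call $Q\in\mathcal D_n$ *heavy* if $\operatorname{cap}(A\cap Q)>\eta P_n$, and *active* if none of its strict ancestors is heavy. By (13), the maximal heavy cubes form a finite family $\mathcal R$ that covers $A$. If $Q$ is not heavy, then (14) gives $\sum_{Q'}\operatorname{cap}(A\cap Q')\le\vartheta\operatorname{cap}(A\cap Q)$. By induction,
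$$\sum_{Q\in\mathcal D_n\text{ active}}\operatorname{cap}(A\cap Q)\le\vartheta^n\kappa,\qquad\#(\mathcal R\cap\mathcal D_n)\le\frac{\vartheta^n\kappa}{\eta P_n}.\tag{15}$$

**Step 2. Hitting probabilities.** Start the percolation at level $n$ from the cube $J=y+[0,2^{-n}]^d$. Let $h_n(y)$ be the probability that, for some $l\ge n$, a retained cube of level $l$ meets a cube of $\mathcal R\cap\mathcal D_l$. We claim that
$$P_nh_n(y)\le C\sum_{Q\in\mathcal D_n\text{ active},\ Q\cap J\ne\emptyset}\operatorname{cap}(A\cap Q).\tag{16}$$

Assume that $h_n(y)>0$. In the tree of closed dyadic subcubes of $J$, take as leaves the maximal cubes $v$ that meet a cube $R(v)\in\mathcal R$ of the same level. Lemma 4 gives a probability vector $\nu$ on the leaves such that $P_nh_n(y)\le2/e$, where
$$e=\frac1{P_n}+\sum_{l>n}w_l\sum_{u\text{ of level }l}\nu[u]^2,$$
and $\nu[u]$ is the mass of the leaves at or below the vertex $u$.

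Each $R\in\mathcal R\cap\mathcal D_l$ is heavy, so $A\cap R$ carries a probability measure $\lambda_R$ with $\mathcal E_D(\lambda_R)<1/(\eta P_l)$. Put $\nu'=\sum_v\nu(v)\lambda_{R(v)}$.

At each level, a standard cube meets at most $2^d$ cubes of the tree, and conversely. If $R(v)\subset Q\in\mathcal D_l$ and $l\ge n$, then the ancestor of $v$ at level $l$ meets $Q$. Hence pairs of points in different cubes of $\mathcal R$ contribute at most $4^de$ to $\mathcal E_D(\nu')$. Pairs in the same cube contribute at most
$$\frac{2^d}\eta\sum_v\frac{\nu(v)^2}{P_{\operatorname{level}(v)}}\le\frac{2^de}\eta.$$
Thus $\mathcal E_D(\nu')\le Ce$. The measure $\nu'$ is carried by the part of $A$ lying in the cubes that appear in (16). Subadditivity proves the claim.

**Step 3. The upper bound.** Let $V_n$ be the conditional expectation, given $\mathcal F_n$, of the volume of the set of points hit by $\mathcal R$. Every point of $A-S$ is hit, so $|A-S|\le V_n$ for large $n$. By (16), $V_0=\int h_0\le C\kappa$.

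Let $\mathcal C$ consist of the cubes of $\mathcal R$ of levels less than $n$, and let $g$ be the indicator of the points not hit by $\mathcal C$. By the independence of the subtrees,
$$V_n=\int(1-g)+\int g(x)\Big[1-\prod_{\gamma\in\Gamma_n}\big(1-h_n(x+2^{-n}\gamma)\big)\Big]\,dx.$$

For $u\in[0,1)^d$, let $W_u$ be an auxiliary random set that contains each $z\in\mathbb Z^d$ independently with probability $h_n(2^{-n}(z+u))$. Then $W_u\subset[-1,2^n)^d$. Writing $\mathbf E'$ for the auxiliary expectation and substituting $x=2^{-n}(z+u)$, we get
$$V_n=\int(1-g)+2^{-nd}\int_{[0,1)^d}\mathbf E'\Psi_n(\mathcal C,W_u)\,du.$$

By (15) and (16), both $\#\mathcal C$ and $\mathbf E'\#W_u$ are at most $m=C\vartheta^n\kappa/P_n$. Since $\mathbf E'(\#W_u)^2\le m+m^2$, the Cauchy–Schwarz inequality gives
$$\mathbf E'\Big[\#W_u\sqrt{\#\mathcal C+\#W_u}\Big]\le m\sqrt{2m+1}.$$
Moreover, $2m+1\le C\vartheta^n/P_n$. Lemma 5 now yields
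$$V_n-V_{n-1}\le C2^{-nd}m\sqrt{nN_n(2m+1)}\le C\kappa\sqrt n\,\vartheta^{3n/2}2^{-n(d/2-\beta)}.$$
The right side is summable, so $|A-S|\le C\kappa$. All conditional expectations here are finite averages. The only exceptional event is therefore that of Lemma 5, which does not depend on $A$.

**Step 4. The lower bound.** Put $\alpha_n(y)=P_n^{-2}|S_n\cap(S_n+y)|$. We estimate this function scale by scale, as is done for convolutions in [17].

For $y=2^{-n}z$ with $z\in\mathbb Z^d\setminus\{0\}$, we have $\mathbf E(\alpha_n(y)\mid\mathcal F_{n-1})=\alpha_{n-1}(y)$. The number $2^{nd}P_n^2\alpha_n(y)$ counts the pairs $\{\gamma,\gamma+z\}\subset\Gamma_n$. Coloring consecutive pairs alternately splits it into two sums of conditionally independent indicators. For such a sum $\Sigma$ and $0<\delta\le1$, the exponential Markov inequality gives
$$\mathbf P\{\Sigma>(1+\delta)\mathbf E\Sigma+u/\delta\}\le e^{-u/2}.$$
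Take $\delta=n^{-2}$ and $u=Cn$, and sum over the at most $2^{(n+1)d}$ relevant $z$. By the Borel–Cantelli lemma, with probability one,
$$\alpha_n(y)\le(1+n^{-2})\alpha_{n-1}(y)+Cn^32^{-n(d-2\beta)}$$
for all $n\ge1$ and all nonzero $y\in2^{-n}\mathbb Z^d$.

On each cube of level $n$, the function $\alpha_n$ is affine in every coordinate. For $n\ge l$, its maximum on $\{|y|\ge2^{-l}\}$ is therefore attained on $2^{-n}\mathbb Z^d$. Iterating from the bound $\alpha_l\le\alpha_l(0)=\zeta_l/P_l$, we find that this maximum is at most $C/P_l$. For $n<l$, the same bound is immediate. Since $\alpha_n(y)=0$ for $|y|\ge1$, it follows that $\alpha_n(y)\le CK(|y|)$ for all $n$ and $y$.

Let $\nu$ be a probability measure on a compact set $A$. The function $x\mapsto P_n^{-1}\nu(x+S_n)$ vanishes outside $A-S_n$ and has integral $\zeta_n$. The integral of its square is $\iint\alpha_n(a-b)\,d\nu(a)\,d\nu(b)\le C\mathcal E(\nu)$. Hence $|A-S_n|\ge\zeta_n^2/(C\mathcal E(\nu))$. It remains to note that $A-S_n$ decreases to $A-S$ and $\zeta_n\to\zeta>0$. ∎

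**Corollary 2.** *Let $S$ be as in Theorem 3. Suppose that a finite compactly supported measure $\nu$ satisfies $\nu(A)\le|A-S|$ for all finite unions $A$ of dyadic cubes. Then $\nu(Q)\le CP_n$ for $Q\in\mathcal D_n$, and $\mathcal E_D(\nu)\le C\nu(\mathbb R^d)$.*

*Proof.* The first bound follows from (13). For the second, truncate $\mathcal E_D$ at level $l$. The result is a quadratic form on $\mathcal D_l$, whose kernel $k(Q,Q')$ is a nondecreasing function of the level of the last common ancestor.

Let $A$ be a nonempty finite union of cubes of $\mathcal D_l$. Let $\lambda$ be a probability vector on these cubes with minimal truncated energy $e$, so that $\operatorname{cap}(A)\le1/e$. The potential of $\lambda$ equals $e$ on its support. It is at most $e$ on the rest of $A$: if $Q'$ is a cube of the support having the deepest common ancestor with $Q$, then $k(Q,\cdot)\le k(Q',\cdot)$ on the support.

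By symmetry, the $\lambda$-average of the potential of $\nu|_A$ is at most $e\nu(A)\le C$. So this potential is at most $C$ at some cube $Q\subset A$. Removing $Q$ decreases the truncated energy of $\nu|_A$ by at most $2C\nu(Q)$. Start with a set $A$ that carries $\nu$, remove its cubes one at a time in this way, and let $l\to\infty$. ∎

## 5 Distribution of deviations of stationary $L_q$-processes on a percolation set

Let $q>1$, $q'=q/(q-1)$, $q_*=\min\{q,q'\}$, and $q^*=\max\{q,q'\}$. Group the generations into the finite sets $I_j=\{k:2^{-j-1}<P_{n_k}\le2^{-j}\}$, $j\ge0$, and put
$$b_j=\sum_{k\in I_j}2^{-k}N_{n_k}^{1/q}.$$

For $\gamma\in\Gamma_n$, put $\mathfrak m_\gamma=\lim_lP_l^{-1}|S_l\cap2^{-n}(\gamma+[0,1]^d)|$. These masses define a measure on the infinite branches of retained cubes. Its image $\mathfrak m$ on $S$ has total mass $\zeta$. Put $v_n=N_n\sum_{\gamma\in\Gamma_n}\mathfrak m_\gamma^2$.

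**Lemma 6.** *Let $\delta>0$, and let $a_n\ge0$ be nonrandom numbers with $\sum a_n=\infty$. Then $\sum a_nv_n^{-\delta}=\infty$ for almost every nonempty $S$.*

*Proof.* The second moment bound for $\zeta$, applied to each retained cube, gives $\mathbf Ev_n\le C$. By Fatou's lemma, the averages $\sum_{n\le l}a_nv_n/\sum_{n\le l}a_n$ are almost surely bounded along a subsequence. Now apply Jensen's inequality to $v\mapsto v^{-\delta}$. ∎

**Theorem 4.** *Fix $q>1$, and let Assumptions 1 and 2 hold. Almost every nonempty percolation set $S$ has the following properties.*

a) *If $\sum_jb_j^{q_*}<\infty$, then every $X\in\mathcal S(q,\sigma)$ has a modification that is continuous on $S$. For this modification, every probability measure $\mu$ on $S$, every bounded Borel function $f$, and every $x>0$,*
$$\mathbf P\Big\{\sup_{t\in S}\Big|X(t)-f(t)-\int_S(X-f)\,d\mu\Big|>x+\operatorname{osc}_Sf\Big\}\le\frac C{x^q}\Big(\sum_jb_j^{q_*}\Big)^{q/q_*},$$
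*where $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$, and $C$ does not depend on $X,\mu,f,x$.*

b) *If $\sum_jb_j^{q_*}=\infty$, then some $X\in\mathcal S(q,\sigma)$ is unbounded on $S$ with positive probability.*

c) *If $\sum_jb_j=\infty$, then $S$ carries no majorizing measure.*

In a) and b), the set $S$ is fixed, and probabilities refer to the process only.

*Proof.* a) For $k\ge1$, put $Y_k=\bar X_{r_k}-\bar X_{r_{k-1}}$ and
$$H_k=\Big(\sum_{Q\in\mathcal D_{n_k},\ Q\subset[0,2)^d}\sup_Q|Y_k|^q\Big)^{1/q}.$$
By Lemma 2, $\|H_k\|_q\le C2^{-k}2^{n_kd/q}$. Fix $k_0\ge1$ and $y>0$, and put $F(x)=\sup_{t\in S}\sum_{k\ge k_0}|Y_k(x+t)|$. Let $m$ be the volume of the random set $D=\{x\in[0,1)^d:F(x)>y\}$. By stationarity, $\mathbf P\{F(0)>y\}=\mathbf Em$.

Fix a trajectory for which $m>0$. For $x\in D$, let $t(x)$ be the first point of $S^\circ$ at which the sum defining $F(x)$ exceeds $y$. Let $\nu$ be the image of Lebesgue measure on $D$ under $x\mapsto x+t(x)$. Then $\nu$ has mass $m$, and $\nu(A)\le|A-S|$. Hence Corollary 2 applies.

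Let $\nu_n$ be the vector $(\nu(Q))_{Q\in\mathcal D_n}$. Put $\varepsilon_j=2^j\max_{k\in I_j}\|\nu_{n_k}\|_2^2$, and $\varepsilon_j=0$ if $I_j$ is empty. With $n(u)=\min\{n:P_n^{-1}\ge u\}$, we have
$$\mathcal E_D(\nu)=\int_0^\infty\|\nu_{n(u)}\|_2^2\,du.$$
The norms $\|\nu_n\|_2$ do not increase with $n$, so the interval $2^{j-1}<u\le2^j$ contributes at least $\varepsilon_j/2$. Therefore
$$\sum_j\varepsilon_j\le Cm.\tag{17}$$

For $q\ge2$, we use $\|\nu_n\|_{q'}\le\|\nu_n\|_1^{1-2/q}\|\nu_n\|_2^{2/q}$. For $q\le2$, we use $\|\nu_n\|_{q'}^{q'}\le(CP_n)^{q'-2}\|\nu_n\|_2^2$. In both cases,
$$\|\nu_{n_k}\|_{q'}\le C2^{-j/q}m^{1/q'}(\varepsilon_j/m)^{1/q^*},\qquad k\in I_j.$$
Two applications of Hölder's inequality, together with (17), give
$$ym\le\sum_{k\ge k_0}\int|Y_k|\,d\nu\le\sum_{k\ge k_0}H_k\|\nu_{n_k}\|_{q'}\le Cm^{1/q'}\Theta,$$
where
$$\Theta=\Big(\sum_j\Big(2^{-j/q}\sum_{k\in I_j,\,k\ge k_0}H_k\Big)^{q_*}\Big)^{1/q_*}.$$
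Thus $\mathbf P\{F(0)>y\}\le Cy^{-q}\mathbf E\Theta^q$. Since $q_*\le q$, Minkowski's inequality gives $\|\Theta\|_q\le C(\sum_jb_j^{q_*})^{1/q_*}$, where only those $j$ for which $I_j$ contains some $k\ge k_0$ need to be counted.

Letting $k_0\to\infty$, we see that $\bar X_{r_k}$ converges uniformly on $S$ with probability one. By Lemma 2, the limit is a modification of $X$. For $k_0=1$, its oscillation on $S$ is at most $\operatorname{osc}_S\bar X_1+2F(0)$. The first term has $L_q$-norm at most $2C_1$, and $b_0\ge1$. Since (1) is at most $\operatorname{osc}_SX+\operatorname{osc}_Sf$, part a) follows.

b) **The case $q>2$.** Since $(b_j)\notin\ell_{q'}$, there are $\lambda_j\ge0$ with $\sum\lambda_j<\infty$ and $\sum b_j\lambda_j^{1/q}=\infty$. Put
$$\lambda(y)=\sum_j\lambda_j2^{-|y-j|},\qquad y_n=\log_2(1/P_n),\qquad\tilde M_n=2^{y_n}/\lambda(y_n).$$
Then $1\le\tilde M_{n+1}/\tilde M_n\le2^{2\beta}<2^d$. Let $M_n$ be the largest power of two not exceeding $\tilde M_n/\tilde M_0$. Construct a compact set $A\subset[0,1]^d$ by keeping $M_{n+1}/M_n$ children of each closed cube kept at level $n$. The natural measure $\nu$ of $A$ satisfies
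$$\mathcal E(\nu)\le C\sum_n\frac{w_n}{M_n}\le C+C\sum_{n\ge1}(y_n-y_{n-1})\lambda(y_n)\le C+C\int_0^\infty\lambda(y)\,dy<\infty.$$
Here we used $w_nP_n=1-p_n\le y_n-y_{n-1}\le\beta$. By Theorem 3, $|A-S|>0$.

Define the periodic lower semicontinuous function
$$\psi(t)=\sum_k2^{-k}(M_{n_k}r_k^d)^{-1/q}\big(1-\operatorname{dist}(t,A+\mathbb Z^d)/r_k\big)_+.\tag{18}$$
Within one period, the $k$th term is supported on a set of volume at most $CM_{n_k}r_k^d$. By (4), the process $X(t)=c\psi(t+\theta)$, with $\theta$ uniform on $[0,1)^d$, belongs to $\mathcal S(q,\sigma)$ for small $c$. On $A+\mathbb Z^d$ we have $\psi\ge c\sum_jb_j\lambda_j^{1/q}=\infty$. The set $S+\theta$ meets $A+\mathbb Z^d$ with positive probability, and then $X$ is unbounded on $S^\circ$ by lower semicontinuity.

**The case $q\le2$.** We consider only those $j$ for which $I_j\ne\emptyset$. Put $c_j=\min\{1,b_j^q\}$ and $\lambda_j=c_j/\sum_{i\le j}c_i$. Then $\lambda_j\le1$ and $b_j\lambda_j^{-1/q}\to\infty$, while $\sum\lambda_j=\infty$ by the Abel–Dini theorem.

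Take independent Poisson point processes $\Pi_j$ on $\mathbb R^d$ with intensities $2^j\lambda_j$, and attach independent random signs $\epsilon_u$ to their points. Put
$$X(t)=c\sum_j\sum_{u\in\Pi_j}\epsilon_u\psi_j(t-u),\qquad\psi_j(t)=\sum_{k\in I_j}\frac{2^{-k}(1-|t|/r_k)_+}{(2^j\lambda_jr_k^d)^{1/q}}.\tag{19}$$
For $q\le2$, we have $\mathbf E|\sum_{u\in\Pi_j}\epsilon_ug(u)|^q\le2^j\lambda_j\int|g|^q$. Applying this to each $k$ and using (4), we see that the series converges in $L_q$ and that $X\in\mathcal S(q,\sigma)$ for small $c$.

Let $\rho_j=\min_{k\in I_j}r_k$. By Theorem 3 and (13), the $\rho_j/4$-neighborhood of $S$ has volume at least $c2^{-j}$. It contains a point $u\in\Pi_j$ with probability at least $c\lambda_j$, so this happens for infinitely many $j$ almost surely. For such $j$, there is $t\in S^\circ$ with $\psi_j(t-u)\ge b_j\lambda_j^{-1/q}/2$. Given everything except $\epsilon_u$, at least one value of this sign yields $|X(t)|\ge c\psi_j(t-u)$. Hence $\mathbf P\{\sup_S|X|\ge y\}\ge1/2$ for every $y$.

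c) Let $m$ be a probability measure on $S$, and let $\lambda>0$. At most $4^d/\lambda$ cubes of level $n$ have a closed concentric triple of $m$-measure greater than $\lambda$. By the Cauchy–Schwarz inequality, their masses $\mathfrak m_\gamma$ sum to at most $\zeta/2$ if $\lambda=4^{d+1}v_n/(\zeta^2N_n)$. Therefore
$$\int m(B(t,2^{-n}))^{-1/q}\,d\mathfrak m(t)\ge c(N_n/v_n)^{1/q}.$$
By Lemma 6, the sum (3) has infinite $\mathfrak m$-integral for every $m$. ∎

**Corollary 3.** *Fix $q>1$ and $\sigma$, and let $p_n=2^{s-d}$ with $d/2<s<d$. For almost every nonempty $S$, all processes from $\mathcal S(q,\sigma)$ are almost surely bounded on $S$ if and only if*
$$\int_0^1\Big(\frac{\sigma(h)}{h^{s/q}}\Big)^{q_*}\frac{dh}h<\infty.\tag{20}$$
*A majorizing measure exists only if (20) holds with $q_*$ replaced by $1$.*

*Proof.* The sets $I_j$ have bounded cardinality, $N_n=2^{ns}$, and $\sigma(h)\asymp2^{-k}$ on $[r_{k+1},r_k]$. So, for every $r\ge1$, the quantities $\sum_jb_j^r$, $\sum_k(2^{-k}r_k^{-s/q})^r$, and $\int_0^1(\sigma(h)h^{-s/q})^r\,dh/h$ are finite or infinite together. ∎

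**Remark 1.** The order of the covering numbers of $S$ does not determine the answer. Let $S'=\{\sum_{i\ge1}e_i8^{-i}:e_i\in\{0,1,2,3\}\}$ and $A=\{-\sum_{i\ge1}e_i8^{-i}:e_i\in\{0,4\}\}$. Then $A-S'=[-1,0]$. Construction (18) with $M_n\asymp2^{n/3}$ shows that on $S'$ the condition $\int_0^1\sigma(h)h^{-2/(3q)}\,dh/h<\infty$ is necessary even for stationary processes. A percolation set with $d=1$ and $s=2/3$ has covering numbers of the same order, but there the exponent $q_*$ suffices.

## 6 Example of a set without majorizing measure for stationary $L_2(\Omega)$-processes

**Definition 7** ([20]). A *generalized Ornstein–Uhlenbeck process* is a square-integrable process with covariance $R(t,s)=e^{-\tau|t-s|}$, where $\tau>0$. We take such processes to be centered and defined on $\mathbb R$.

Such a process is stationary in the wide sense, and $\|X(t)-X(s)\|_2\le\sqrt{2\tau|t-s|}$. Accordingly, let $d=1$, $q=2$, and $\sigma(h)=\sqrt h$. For $a\ge0$, put
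$$P_n=\frac{g(n+n_*)}{g(n_*)},\qquad g(x)=\frac1{x^2\ln^ax},$$
where $n_*$ is so large that Assumption 2 holds with $\beta=1/4$.

**Theorem 5.** *For almost every nonempty percolation set $S$ with these parameters, the following statements hold.*

a) *All strictly stationary generalized Ornstein–Uhlenbeck processes are almost surely bounded on $S$ if and only if $a>1$. In that case they have modifications that are continuous on $S$.*

b) *If $a\le2$, then $S$ carries no majorizing measure, and some generalized Ornstein–Uhlenbeck process is unbounded on $S$ with probability at least $1/2$.*

The unbounded process in b) is an instance of Menshov's phenomenon for orthogonal series; compare [4, 15]. We include a direct construction.

*Proof.* Here $r_k=4^{-k}$ and $b_j=\sum_{k\in I_j}P_{2k}^{1/2}$. For large $j$ and $k\in I_j$, we have $\#I_j\asymp k$ and $\ln k\asymp j$. Hence $b_j\asymp j^{-a/2}$.

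a) For $a>1$, apply Theorem 4 to $X/\sqrt{2\tau}$. For $a\le1$, consider the process (19). Its spectral density at the frequency $\xi$ is at most
$$C\sum_j\Big(\sum_{k\in I_j}\frac{r_k}{1+r_k^2\xi^2}\Big)^2\le C\Big(\sum_k\frac{r_k}{1+r_k^2\xi^2}\Big)^2\le\frac C{1+\xi^2}.$$
After multiplying the process by a small constant, this density is dominated by the spectral density of $R$. Add an independent stationary Gaussian process whose spectral density is the difference. The sum is strictly stationary with covariance $R$, and the sign argument following (19) still shows that it is unbounded on $S$ with probability at least $1/2$.

b) The first assertion follows from Theorem 4 c). The reproducing kernel space $\mathcal H$ of $R$ is the Sobolev space $H^1(\mathbb R)$ with an equivalent norm. Let $\lambda=\mathfrak m/\zeta$, and let $s_i$ be the nonzero singular values of the Hilbert–Schmidt map $\mathcal H\to L_2(\lambda)$. There are orthonormal systems $h_i\in\mathcal H$ and $e_i\in L_2(\lambda)$ such that $h_i=s_ie_i$ in $L_2(\lambda)$.

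The intervals of level $n$ with $\mathfrak m_\gamma\ge\zeta/(2\#\Gamma_n)$ carry at least half of the mass. By the Cauchy–Schwarz inequality, there are at least $\zeta^2N_n/(4v_n)$ of them. At least a third of these have nonoverlapping concentric triples. For each interval in this subfamily, take the trapezoidal function equal to $1$ on the interval and to $0$ outside its triple. Its squared norm is at most $C2^n$ in $H^1$ and at least $c/N_n$ in $L_2(\lambda)$, and these functions are orthogonal in both spaces.

By the minimax principle, at least $cN_n/v_n$ of the numbers $s_i$ exceed $\delta_n=c(2^nN_n)^{-1/2}$. Since $\delta_{n+1}\le\delta_n/\sqrt2$, Lemma 6 gives
$$\sum_is_i\ge c\sum_n(\delta_n-\delta_{n+1})\frac{N_n}{v_n}\ge c\sum_n\frac{P_n^{1/2}}{v_n}=\infty.$$

On the probability space $(S,\lambda)$, put $Y(t,\omega)=\sum_{i\le I}e_i(\omega)h_i(t)$ and $D(\omega)=\sup_{t\in S}|Y(t,\omega)|$. Taking $t=\omega$ shows that $\|D\|_2\ge\sum_{i\le I}s_i$. Under the probability measure $D^2\,d\lambda/\|D\|_2^2$, the continuous process $\|D\|_2Y/D$ has maximum modulus $\|D\|_2$ on $S$. Its second moment kernel is dominated by $R$ in the positive definite order.

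We can thus choose independent processes $Y_l$ of this kind with $\sup_S|Y_l|\ge4^l$. With independent random signs $\epsilon_l$, the centered process $\sum_{l\ge1}2^{-l}\epsilon_lY_l$ has covariance dominated by $R$. Add an independent Gaussian process so that the covariance becomes exactly $R$. Conditioning on everything except $\epsilon_l$ shows that the supremum of the modulus of the sum over $S$ is at least $2^{l-1}$ with probability at least $1/2$. This holds for every $l$. ∎

**Remark 2.** For $1<a\le2$, the set $S$ has no majorizing measure and the covariance alone does not ensure boundedness, yet strict stationarity ensures continuity. Since $S\subset[0,1]$, the case $a\le1$ also gives a strictly stationary generalized Ornstein–Uhlenbeck process that is unbounded on $[0,1]$ with positive probability. Thus the assertion of [20, Theorem 5], that Lebesgue measure on an interval is majorizing for every such process, cannot hold as stated.
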